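# A Short Proof of a Corrected Regret Bound for Online Additive Quantization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online additive quantization (online AQ) keeps the codebooks of a nearest neighbor index up to date as data arrive. Liu et al. (KDD 2021) bounded its regret, measured after each codebook update, through online mirror descent. We show that their inequality is false as printed, because its proof drops a cross term created by the initial database. We then prove the corrected inequality in a few lines by the be-the-leader argument, using only their assumptions on the comparator. The result is at least as strong as what their proof yields once repaired, and it has no logarithmic term. It implies the printed inequality when the cross term is nonnegative or the stream is long enough, and the same argument covers short streams. In all cases the printed inequality holds up to a factor of 2, which is optimal.

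**KEYWORDS:** Additive Quantization, Online Update, Regret Bound, Be-the-Leader

## 1 INTRODUCTION

Quantization supports nearest neighbor search in large databases by replacing each vector with a short code. When the database keeps growing, the codebooks must follow the new data without being retrained. Online AQ [8] does this by freezing the old codes and updating a ridge regression after each arrival.

The guarantee for this algorithm is Theorem 1 of [8]. Its proof introduces an auxiliary sequence of codebooks and splits the regret into three parts. It then uses a mirror descent lemma based on Fenchel conjugates, a determinant identity and an eigenvalue estimate. However, the regret in [8] charges each point to the codebook that has *already been fitted to that point*. This codebook minimizes the regularized loss so far, and that fact alone gives a bound.

The direct argument also exposes an error. **The theorem is false as printed, so it cannot be proved in exactly that form.** Our contributions are as follows:

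- We give a short, self-contained proof of the corrected theorem (Theorem 1). It restores the missing term and needs neither the logarithmic term nor the assumptions that data and residuals are bounded.
- We recover the printed inequality, with its exact constants, whenever the missing term can legitimately be dropped, and also for short and for long streams (Corollary 1).
- We refute the unrestricted statement by an example that can be checked by hand, and we show that our constants are optimal (Proposition 1). The appendix extends the refutation to every number and size of codebooks.

## 2 RELATED WORKS

### 2.1 Online Quantization

Additive quantization is due to Babenko and Lempitsky [3]. Online product quantization [12] updates codewords while keeping old codes fixed, and online AQ [8] carries this design over to additive codebooks. Aden-Ali et al. [1] study a different streaming model, which allows limited re-encoding. We know of no other proof or correction of the theorem of [8]. We take from that paper the treatment of mismatched codes and the trace estimate used in Corollary 1.

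### 2.2 Online Regression and Be-the-Leader

The analysis in [8] adapts the proof by Orabona, Crammer and Cesa-Bianchi [10] of the Vovk–Azoury–Warmuth bound [2, 11]. That bound concerns predictions made before the label is seen, which is the source of its logarithm. A closely related tool is the exact identity for online ridge regression of Zhdanov and Kalnishkan [13], implicit in [2]. We need neither result.

Our tool is the be-the-leader argument of Hannan [6] and Kalai and Vempala [7]. See also [4, Chapter 3], [9, Chapter 1] and, for the regularized form, [5, Lemma 4]. Lemma 1 below is an instance of it and is not new. Our contribution is its application to online AQ, together with the correction and the counterexamples.

## 3 PRELIMINARY

There are $M$ codebooks with $K$ codewords each, stored as the rows of a matrix $W\in\mathbb R^{MK\times D}$. An *index vector* $x\in\{0,1\}^{MK}$ selects one codeword from each codebook, so $\|x\|^2=M$ and the reconstruction is $W^\top x$. The initial database has $n_0$ points. The points and their index vectors form the rows of $Y_0$ and $X_0$.

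**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $y_t,\ x_t$ | the point received at step $t\le T$ and its index vector |
| $A_0$ | $X_0^\top X_0+\lambda I$, where $\lambda>0$ |
| $A_t$ | $A_0+\sum_{i\le t}x_ix_i^\top$ |
| $\Theta$ | $X_0^\top Y_0$, with columns $\theta_k$ (written $\theta_{1,k}$ in [8]) |
| $\langle V,V'\rangle$ | $\operatorname{tr}(V^\top V')$ |
| $\lVert V\rVert_0^2$ | $\langle V,A_0V\rangle$ |
| $\ell_t(V)$ | $\lVert y_t-V^\top x_t\rVert^2$ |

## 4 ONLINE ADDITIVE QUANTIZATION

### 4.1 The Update and Its Regret

At step $t$, online AQ chooses $x_t$ by searching the codebook $W_{t-1}$. It then computes

$$W_t=A_t^{-1}\Big(\Theta+\sum_{i=1}^t x_iy_i^\top\Big),\qquad W_0=A_0^{-1}\Theta. \tag{1}$$

Our upper bounds hold however the $x_t$ are chosen. Let $x_1^*,\dots,x_T^*$ be the best index vectors in hindsight. As in [8, Section 5],

$$\mathrm{Regret}=\sum_{t=1}^T\ell_t(W_t)-\min_{V}\sum_{t=1}^T\|y_t-V^\top x_t^*\|^2. \tag{2}$$

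Let $U$, with columns $u_k$, attain this least-squares minimum. Following [8], put

$$F=\max_k\tfrac12\theta_k^\top A_0^{-1}\theta_k,\qquad \tau=\#\{t:x_t\ne x_t^*\}.$$

### 4.2 The Published Bound

The hypotheses of [8, Theorem 1] fall into two groups, each imposed for all $t$ and $k$.

**(A1)** $\|u_k\|^2\le R$ and $\big|(y_{t,k}-u_k^\top x_t)^2-(y_{t,k}-u_k^\top x_t^*)^2\big|\le\beta$.

**(A2)** $|y_{t,k}|\le Y$. The entries of $y_t-W_t^\top x_t$ and of $y_t-\widetilde W_t^\top x_t$ are at most $L$ in absolute value, where $\widetilde W_t=W_t-A_t^{-1}x_ty_t^\top$.

The published conclusion is

$$\mathrm{Regret}\le\Lambda+B, \tag{P}$$

where

$$\Lambda=DY(Y+2L)\Big[MK\ln\Big(\frac{n_0+T}{K}+\lambda\Big)-\ln\det A_0\Big],$$

$$B=\tau D\beta+D\|A_0\|_FR+2DF.$$

The error lies in the proof of Lemma 1 of [8] (its Appendix B.1). There $\langle u,\theta_{T+1}\rangle$ is replaced by $\sum_t\langle u,z_t\rangle$, although $\theta_{T+1}=\theta_1+\sum_tz_t$. This step is correct in [10], where $\theta_1=0$. In online AQ, $\theta_1$ is a column of $\Theta$ and is generally nonzero. Restoring the term $-\langle u,\theta_1\rangle$ and following the rest of that proof gives

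$$\mathrm{Regret}\le\Lambda+B-2\langle U,\Theta\rangle. \tag{P$'$}$$

We now prove (P′) without the term $\Lambda$, which is always nonnegative.

## 5 THEORETICAL RESULTS

### 5.1 Background

**Lemma 1 (be-the-leader).** *For every $V\in\mathbb R^{MK\times D}$,*

$$\sum_{t=1}^T\ell_t(W_t)\le\|V-W_0\|_0^2+\sum_{t=1}^T\ell_t(V).$$

*Proof.* Let $\Phi_t(V)=\|V-W_0\|_0^2+\sum_{i\le t}\ell_i(V)$. This convex quadratic has gradient $2\big(A_tV-\Theta-\sum_{i\le t}x_iy_i^\top\big)$, so by (1) it is minimized at $W_t$. Hence

$$\ell_t(W_t)=\Phi_t(W_t)-\Phi_{t-1}(W_t)\le\Phi_t(W_t)-\Phi_{t-1}(W_{t-1}).$$

Summing over $t$ and using $\Phi_0(W_0)=0$ gives $\sum_t\ell_t(W_t)\le\Phi_T(W_T)\le\Phi_T(V)$. ∎

### 5.2 Regret Bound

**Theorem 1.** *Under (A1),*

$$\mathrm{Regret}\le\tau D\beta+\|U-W_0\|_0^2\le B-2\langle U,\Theta\rangle. \tag{3}$$

*Consequently,*

$$\mathrm{Regret}\le B+2D\sqrt{2F\|A_0\|_FR}\le 2B. \tag{4}$$

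*Proof.* Apply Lemma 1 with $V=U$. The loss $\ell_t(U)$ equals $\|y_t-U^\top x_t^*\|^2$ when $x_t=x_t^*$. At each of the other $\tau$ steps it is larger by at most $D\beta$. This proves the first inequality in (3).

For the second, $A_0W_0=\Theta$ gives

$$\|U-W_0\|_0^2=\|U\|_0^2+\|W_0\|_0^2-2\langle U,\Theta\rangle,$$

where

$$\|U\|_0^2=\sum_ku_k^\top A_0u_k\le D\|A_0\|_FR,\qquad \|W_0\|_0^2=\sum_k\theta_k^\top A_0^{-1}\theta_k\le2DF.$$

Finally, (4) follows from the Cauchy–Schwarz inequality $|\langle U,\Theta\rangle|\le\|U\|_0\|W_0\|_0$ and from $2\sqrt{ab}\le a+b$. ∎

This completes the proof of the corrected theorem. The rest of the paper compares it with the printed statement.

### 5.3 Recovering the Published Bound

**Corollary 1.** *Assume (A1) and (A2). Then $\Lambda\ge0$, so (P′) and $\mathrm{Regret}\le2(\Lambda+B)$ always hold. The printed inequality (P) holds in each of the following cases:*

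- *(a) $\langle U,\Theta\rangle\ge0$;*
- *(b) $MT\le\|A_0\|_F$;*
- *(c) $Y(Y+2L)MK\ln\big(1+\frac{T}{n_0+\lambda K}\big)\ge2\sqrt{2F\|A_0\|_FR}$.*

*Proof.* The $MK$ eigenvalues of $A_0$ are positive and sum to $n_0M+\lambda MK$. By the AM–GM inequality, $\det A_0\le(n_0/K+\lambda)^{MK}$. Therefore

$$\Lambda\ge DY(Y+2L)MK\ln\Big(1+\frac{T}{n_0+\lambda K}\Big)\ge0.$$

Now (P′) and case (a) follow from (3). The factor-2 bound and case (c) follow from (4).

For (b), Lemma 1 with $V=0$ gives $\sum_t\ell_t(W_t)\le2DF+\sum_t\|y_t\|^2$. Least-squares residuals are orthogonal to the fitted values, so

$$\sum_t\|y_t\|^2-\sum_t\|y_t-U^\top x_t^*\|^2=\sum_t\|U^\top x_t^*\|^2\le TDMR.$$

Thus $\mathrm{Regret}\le2DF+DMTR\le B$. ∎

Case (a) is exactly the case in which (P) follows from (P′) by dropping the cross term. Since $\langle U,\Theta\rangle=\langle X_0U,Y_0\rangle$, it holds when there is no initial database. It also holds when $\|Y_0-X_0U\|_F\le\|Y_0\|_F$, that is, when $U$ fits the initial database at least as well as the zero codebook does. Case (c) holds for all large $T$ if $Y>0$ and the other parameters are fixed.

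## 6 COUNTEREXAMPLE

The printed bound can fail when the stream moves away from the initial database.

**Proposition 1.** *Assumptions (A1) and (A2) do not imply (P). They do not even imply $\mathrm{Regret}\le c(\Lambda+B)$ for any constant $c<2$. Moreover, none of the bounds in (3) and (4) remains valid when multiplied by a constant smaller than 1.*

*Proof.* Take $M=K=D=1$, $\lambda=1$ and an integer $a\ge2$. The initial database consists of $n_0=a-1$ copies of $-1$, and $y_t=1$ for all $t$. There is only one index vector, so $\tau=\beta=0$. The comparator $U=1$ has zero loss. We have $A_t=a+t$ and $\Theta=1-a$, and hence

$$1-W_t=\frac{2a-1}{a+t},\qquad 1-\widetilde W_t=\frac{2a}{a+t}.$$

Thus (A1) and (A2) hold with $R=Y=1$ and $L=2$, and

$$\Lambda=5\ln\Big(1+\frac Ta\Big),\qquad B=a+\frac{(a-1)^2}{a}<2a.$$

Comparing the sum with an integral gives

$$\mathrm{Regret}=\sum_{t=1}^T\frac{(2a-1)^2}{(a+t)^2}\ge(2a-1)^2\Big(\frac1{a+1}-\frac1{a+T+1}\Big).$$

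For $a=100$ and $T=900$,

$$\mathrm{Regret}>352,\qquad\text{whereas}\qquad\Lambda+B=5\ln10+198.01<210.$$

So (P) fails. The bound (3) equals $396.01$ here.

Now let $T=a^2$ and $a\to\infty$. Then $\mathrm{Regret}\ge4a-O(1)$ and $\Lambda+B=2a+O(\ln a)$, while every bound in (3) and (4) is at most $4a$. This proves the remaining claims. ∎

The failure does not depend on how the statement in [8] is read. Restricting the comparator to $\|u\|^2\le R$ changes nothing, since $U=1$ lies in that ball. The initial data also satisfy the bound $Y$. Charging $y_t$ to $W_{t-1}$ instead of $W_t$ only increases the regret in this example, and the residuals remain at most $L$. Appendix A shows that the choice $M=K=D=1$ is inessential.

## 7 CONCLUSION AND FUTURE WORK

The corrected regret bound for online AQ follows from one telescoping sum and the expansion of a square. The bound printed in [8] is false in general. Under its hypotheses it holds up to an optimal factor of 2, and it holds as printed in the three cases of Corollary 1.

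Two limitations are inherited from [8]. The regret (2) measures the error after each update, so it does not measure prediction of unseen points. Also, the term $\tau D\beta$ may grow linearly with $T$. Controlling it for a concrete encoder such as beam search is a natural next step.

## A COUNTEREXAMPLES OF EVERY SIZE

**Proposition 2.** *For all $M,K,D\ge1$ there is an instance, with a suitable $\lambda>0$, that satisfies (A1) and (A2) with $\tau=0$ and violates (P). In this instance every initial index vector is optimal for $W_0$, and every $x_t$ is the unique optimal index vector for $W_{t-1}$.*

*Proof.* Repeating each scalar in $D$ coordinates multiplies both sides of (P) by $D$, so we may take $D=1$. Let $\lambda=1/(3K)$ and let $n$ be a large integer. Implied constants depend only on $M$ and $K$.

*Initial database.* Let $e$ select the first codeword of every codebook. For $2\le j\le K$, let $e_{m,j}$ differ from $e$ only by selecting codeword $j$ of codebook $m$. Let $W$ have $j$-th codeword $c_j=1-j-1/M$ in every codebook. Then $W^\top e=-1$ and $W^\top e_{m,j}=-j$. The database consists of:

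- one point $-j+\lambda c_j$ with index vector $e_{m,j}$, for each $m$ and each $j\ge2$;
- $n$ copies of $-1+\rho$ with index vector $e$, where $n\rho=\lambda c_1-(M-1)\lambda\sum_{j\ge2}c_j$.

These choices give $X_0^\top(Y_0-X_0W)=\lambda W$, so $W_0=W$. Every reconstruction under $W_0$ is an integer, and for large $n$ every residual has absolute value at most $1/3$. Hence the initial index vectors are optimal.

We have $A_0=nee^\top+C$, where $C=\lambda I+\sum_{m,j}e_{m,j}e_{m,j}^\top$ does not depend on $n$. Put $v=A_0^{-1}e$ and $\gamma=e^\top v>0$. From $\gamma=v^\top A_0v\ge n\gamma^2$ we get $\gamma\le1/n$.

By symmetry, $v$ has one value $p=\gamma/M>0$ on all first codewords and one value $q$ on all other codewords. For $j\ge2$, row $(m,j)$ of $A_0v=e$ reads $(M-1)p+(1+\lambda)q=0$. Thus $q\le0$.

*Stream.* Let $y_t=1$ for $t\le T=9n$. If $x_1=\dots=x_t=e$, then substitution in (1) verifies that

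$$W_t=W_0+\frac{2t}{1+t\gamma}\,v,\qquad 1-W_t^\top e=\frac{2}{1+t\gamma}>0.$$

In each codebook of $W_t$ the first codeword is therefore strictly the largest, and these first codewords sum to less than 1. So $e$ is the unique optimal index vector for $y_{t+1}$. By induction, $x_t=e$ for all $t$.

*Comparison.* The choice $x_t^*=e$, $U=e/M$ has zero loss, so we may take $\tau=\beta=0$ and $R=1/M$. Since $0<e^\top A_t^{-1}e\le\gamma\le1$, assumption (A2) holds with $Y=1$ and $L=3$. Furthermore,

$$\|A_0\|_FR\le n+O(1),\qquad 2F=W_0^\top A_0W_0=n+O(1),\qquad \det A_0\ge\lambda^{MK}.$$

Hence $\Lambda+B\le2n+O(\ln n)$. On the other hand,

$$\mathrm{Regret}=\sum_{t=1}^{9n}\frac4{(1+t\gamma)^2}\ge\sum_{t=1}^{9n}\frac4{(1+t/n)^2}\ge3.6\,n-4.$$

So (P) fails for all large $n$. ∎
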